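\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}(\Omega)}
\newcommand{\F}{\mathcal{F}_{\sigma}}
\newcommand{\Ls}{\mathcal{L}_{\sigma}^{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title[Decomposition of one-layer neural networks via a single exhaustion]{Decomposition of one-layer neural networks via a single greedy exhaustion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the theorem of Shin and Kang that the integral RKBS equals, with the same norm, the sum of the $1$-norm RKBSs over a maximal singular family. The proof is one greedy exhaustion of a measure, based on the Hahn decomposition. It uses no duality, no structure theorem for the space of measures, and not even the Radon--Nikodym theorem. As an application, we determine all families of probability measures for which the decomposition holds.
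\end{abstract}
\maketitle

\section{Introduction}
A one-layer neural network of infinite width is an integral of neurons against a signed measure on the parameters. Measuring its size by the total variation of that measure leads to the space $\mathcal{F}_{1}$ of \citet{bach2017}. \citet{bartolucci2023} placed such spaces among the reproducing kernel Banach spaces (RKBSs) of \citet{zhang2009}, and they are now known as integral RKBSs.

If only measures with an $L^{p}$ density with respect to a fixed probability measure are allowed, one obtains a $p$-norm RKBS \citep{spek2025}. The main theorem of \citet[Theorem 4.4]{shin2024} rebuilds the integral RKBS from these smaller spaces: for every maximal singular family $\{\mu_{i}\}_{i\in I}$ of probability measures,
\begin{equation}\label{eq:main}
    \F(\X,\Omega)=\sum_{i\in I}\Ls(\mu_{i}),\quad\text{with equal norms.}
\end{equation}

We are concerned with two questions about this identity:
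\begin{itemize}
    \item[(1)] Can it be proved directly from the definitions, without a structure theory for measures or for sums of RKBSs?
    \item[(2)] Which property of the family $\{\mu_{i}\}_{i\in I}$ does it require?
\end{itemize}

For the first question, we take a positive measure and repeatedly remove from it a nearly largest piece of the form $c\mathbf{1}_{E}\mu_{i}$, where the index $i$ may change at every step. Nothing is left in the limit (Lemma \ref{lem:exhaustion}). Since the pieces are positive, their masses add up to the original mass, and this gives one norm inequality in \eqref{eq:main}. The other is the triangle inequality (Theorem \ref{thm:main}). The argument uses only that no probability measure is singular to all the $\mu_{i}$, and this condition answers the second question (Proposition \ref{prop:families}).

\subsection{Related Work}
The only earlier proof of \eqref{eq:main} that we know is that of \citet{shin2024}. It has a functional-analytic part and a measure-theoretic part. The first consists of their Lemma 4.1, Proposition 4.2 and Lemma 4.3. These use quotients and duals of $\ell^{p}$ direct sums to pass from a direct sum of feature spaces to a sum of RKBSs, and they are followed by a computation that identifies the feature maps. The second part is the isometry $\M\cong\bigoplus^{1}_{i\in I}L^{1}(\mu_{i})$, quoted from \citet[Theorem 4.6.6]{dales2016} and \citet[Proposition 4.3.8]{albiac2016}; the idea goes back to \citet{kakutani1941}. The usual proof of this isometry has two stages of its own. One first proves the Lebesgue--Radon--Nikodym theorem. One then applies it to each $\mu_{i}$, uses pairwise singularity to add up the absolutely continuous parts, and uses maximality to remove the remainder.

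Our proof drops the functional-analytic part. It replaces both measure-theoretic stages by one argument, which is no longer than a textbook proof of the first stage alone. Its tools are classical. Choosing a piece of at least half the largest possible size is the standard method of exhaustion. The use of the Hahn decompositions of $\rho-\mu/k$ comes from the proof of the Lebesgue--Radon--Nikodym theorem in \citet[Lemma 3.7 and Theorem 3.8]{folland1999}. Our observation is that an exhaustion run over all indices at once already yields \eqref{eq:main}, with the exact norm, so that no separate densities have to be fitted together.

Countable reductions of a family of measures also occur in \citet{halmos1949}, and \citet{cassese2014} gives a Lebesgue decomposition relative to a family. For neural networks, \citet{e2022} and \citet[Theorem 11 and Corollary 13]{spek2025} describe the hypothesis space as a union over \emph{all} probability measures, so that the measure can be adapted to the function. The elementary inequality \eqref{eq:contraction} below is one half of the proof of that Theorem 11.

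\subsection{Organization}
Sections 2 and 3 fix the notation and define the spaces in \eqref{eq:main}. Section 4 contains the proof. Section 5, on which the proof does not depend, treats arbitrary families and shows that \eqref{eq:main} in turn implies the Lebesgue--Radon--Nikodym theorem on $\Omega$.

\section{Preliminaries and notations}
Throughout, $\X\subset\mathbb{R}^{d}$ and $\Omega\subset\mathbb{R}^{D}$ are non-empty compact sets, $\sigma\in C(\X\times\Omega)$, and $I$ is a non-empty index set of any cardinality.

\subsection{Sums in Banach spaces}
A sum of non-negative numbers indexed by $I$ is the supremum of its finite partial sums. If vectors $v_{i}$ in a Banach space satisfy $\sum_{i\in I}\norm{v_{i}}<\infty$, then only countably many of them are non-zero, $\sum_{i\in I}v_{i}$ converges independently of the order, and its norm is at most $\sum_{i\in I}\norm{v_{i}}$.

\subsection{Review of measure theory}
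Let $\M$ be the Banach space of finite signed Borel measures on $\Omega$ with the total variation norm $\norm{\cdot}$. We write $\M^{+}$ for the positive measures in it and $P(\Omega)$ for the probability measures. For $\pi\in P(\Omega)$ and $h\in L^{1}(\pi)$, the measure $B\mapsto\int_{B}h\,d\pi$ is denoted by $h\pi$, and $\norm{h\pi}=\norm{h}_{L^{1}(\pi)}$.

The Hahn decomposition theorem \citep[Theorem 3.3]{folland1999} states that for each $\lambda\in\M$ there is a Borel set $E$ such that $\lambda\ge0$ on the Borel subsets of $E$ and $\lambda\le0$ on those of $\Omega\setminus E$. We call $E$ a \emph{Hahn set} of $\lambda$. Restricting to $E$ and to its complement gives $\lambda=\lambda^{+}-\lambda^{-}$, where $\lambda^{\pm}\in\M^{+}$ and $\norm{\lambda}=\lambda^{+}(\Omega)+\lambda^{-}(\Omega)$.

Two positive measures are \emph{singular}, written $\mu\perp\rho$, if some $\mu$-null Borel set has a $\rho$-null complement. A \emph{maximal singular family} is a subset $\{\mu_{i}\}_{i\in I}$ of $P(\Omega)$ that is maximal under inclusion among those with pairwise singular members. Such a family has the following property:
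\begin{equation}\label{eq:total}
    \text{if }\rho\in\M^{+}\text{ and }\rho\perp\mu_{i}\text{ for all }i\in I,\text{ then }\rho=0.
\end{equation}
Indeed, otherwise $\rho/\norm{\rho}$ could be added to the family. It would be a new member, because no probability measure is singular to itself.

\section{Reproducing kernel Banach spaces}

\subsection{Integral RKBS and 1-norm RKBS}
An RKBS on $\X$ is a Banach space of real functions on $\X$ whose point evaluations are continuous. Define a linear map $A:\M\to\mathbb{R}^{\X}$ by $(A\nu)(x)=\int_{\Omega}\sigma(x,w)\,d\nu(w)$. With $C_{x}=\sup_{w\in\Omega}|\sigma(x,w)|$, we have
\begin{equation}\label{eq:bounded}
    |(A\nu)(x)|\le C_{x}\norm{\nu}.
\end{equation}

\begin{definition}[\citealp{bartolucci2023,spek2025}]
The integral RKBS $\F=\F(\X,\Omega)$ and the $1$-norm RKBS of $\pi\in P(\Omega)$ are
\begin{align*}
    \F&=\{A\nu:\nu\in\M\},
    &\norm{f}_{\F}&=\inf\{\norm{\nu}:A\nu=f\},\\
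    \Ls(\pi)&=\{A(h\pi):h\in L^{1}(\pi)\},
    &\norm{f}_{\Ls(\pi)}&=\inf\{\norm{h}_{L^{1}(\pi)}:A(h\pi)=f\}.
\end{align*}
\end{definition}

By \eqref{eq:bounded}, $\ker A$ is closed, so $\F\cong\M/\ker A$ is a Banach space, and $|f(x)|\le C_{x}\norm{f}_{\F}$ for $f\in\F$. Since $\norm{h\pi}=\norm{h}_{L^{1}(\pi)}$, we also have
\begin{equation}\label{eq:contraction}
    \Ls(\pi)\subset\F\quad\text{and}\quad\norm{f}_{\F}\le\norm{f}_{\Ls(\pi)}\quad\text{for }f\in\Ls(\pi).
\end{equation}

\subsection{Infinite sum of 1-norm RKBSs}
The following sum is modelled on the sum of Hilbert function spaces in \citet{aronszajn1950}.

\begin{definition}[{\citealp[Proposition 3.7]{shin2024}}]
Let $\{\mu_{i}\}_{i\in I}$ be a family in $P(\Omega)$. A \textbf{decomposition} of $f\in\mathbb{R}^{\X}$ is a family of functions $f_{i}\in\Ls(\mu_{i})$ such that
\[
    \sum_{i\in I}\norm{f_{i}}_{\Ls(\mu_{i})}<\infty\quad\text{and}\quad f(x)=\sum_{i\in I}f_{i}(x)\ \text{ for all }x\in\X.
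\]
The space $\sum_{i\in I}\Ls(\mu_{i})$ consists of the functions that have a decomposition. The norm of $f$ is the infimum of $\sum_{i\in I}\norm{f_{i}}_{\Ls(\mu_{i})}$ over its decompositions.
\end{definition}

The pointwise series converges absolutely, because $|f_{i}(x)|\le C_{x}\norm{f_{i}}_{\Ls(\mu_{i})}$. We do not need to know in advance that the sum is an RKBS.

\section{Main Results}

\subsection{Greedy exhaustion of a measure}
We begin by distributing a positive measure over the family.

\begin{lemma}\label{lem:exhaustion}
Let $\{\mu_{i}\}_{i\in I}$ be a family in $P(\Omega)$ satisfying \eqref{eq:total}, and let $\nu\in\M^{+}$. Then there are $h_{i}\in L^{1}(\mu_{i})$ such that $\sum_{i\in I}\norm{h_{i}}_{L^{1}(\mu_{i})}=\norm{\nu}$ and $\nu=\sum_{i\in I}h_{i}\mu_{i}$.
\end{lemma}

\begin{proof}
A \emph{block} is a measure $c\mathbf{1}_{B}\mu_{i}$ with $c\ge0$, $B$ Borel and $i\in I$. We choose blocks $\beta_{1},\beta_{2},\dots$ in turn. At step $n$, the candidates are the blocks $\beta\le\nu-\sum_{m<n}\beta_{m}$. They include $0$, and their norms are at most $\norm{\nu}$. Let $\beta_{n}$ be a candidate whose norm is at least half the supremum of these norms.

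Then $\rho:=\nu-\sum_{n}\beta_{n}$ is a positive measure and $\sum_{n}\norm{\beta_{n}}\le\norm{\nu}$. A block $\beta\le\rho$ is a candidate at every step, so $\norm{\beta}\le2\norm{\beta_{n}}\to0$. Hence the only block below $\rho$ is $0$.

Fix $i\in I$, and for each integer $k\ge1$ let $E_{k}$ be a Hahn set of $\rho-\frac{1}{k}\mu_{i}$. Then
\[
    \tfrac{1}{k}\mathbf{1}_{E_{k}}\mu_{i}\le\rho\qquad\text{and}\qquad\rho(\Omega\setminus E_{k})\le\tfrac{1}{k}.
\]
The first inequality exhibits a block below $\rho$, so $\mu_{i}(E_{k})=0$. Thus $\bigcup_{k}E_{k}$ is $\mu_{i}$-null, and its complement is $\rho$-null by the second inequality. So $\rho\perp\mu_{i}$ for every $i$, and \eqref{eq:total} gives $\rho=0$.

We now have $\nu=\sum_{n}\beta_{n}$ and $\norm{\nu}=\sum_{n}\norm{\beta_{n}}$. Write $\beta_{n}=c_{n}\mathbf{1}_{B_{n}}\mu_{i_{n}}$ and set $h_{i}=\sum_{n:\,i_{n}=i}c_{n}\mathbf{1}_{B_{n}}$. By monotone convergence, $h_{i}\in L^{1}(\mu_{i})$ and $h_{i}\mu_{i}=\sum_{n:\,i_{n}=i}\beta_{n}$. Summing over $i$ proves both assertions.
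\end{proof}

\subsection{Decomposition of one-layer neural networks}
The theorem now follows by comparing the two norms directly.

\begin{theorem}[{\citealp[Theorem 4.4]{shin2024}}]\label{thm:main}
For every maximal singular family $\{\mu_{i}\}_{i\in I}$ in $P(\Omega)$, the spaces
\[
    \F(\X,\Omega)\qquad\text{and}\qquad\mathcal{B}:=\sum_{i\in I}\Ls(\mu_{i})
\]
consist of the same functions and have the same norm.
\end{theorem}

\begin{proof}
Let $(f_{i})_{i\in I}$ be a decomposition of $f\in\mathcal{B}$. By \eqref{eq:contraction}, the series $\sum_{i}f_{i}$ converges absolutely in the Banach space $\F$. Its sum is $f$, because point evaluations are continuous on $\F$. Hence $f\in\F$ and $\norm{f}_{\F}\le\sum_{i}\norm{f_{i}}_{\Ls(\mu_{i})}$. Taking the infimum over decompositions gives $\norm{f}_{\F}\le\norm{f}_{\mathcal{B}}$.

Conversely, let $f=A\nu$ with $\nu\in\M$. The family satisfies \eqref{eq:total}, so we may apply Lemma \ref{lem:exhaustion} to $\nu^{+}$ and $\nu^{-}$ and subtract. This gives $h_{i}\in L^{1}(\mu_{i})$ with
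\[
    \nu=\sum_{i\in I}h_{i}\mu_{i}\qquad\text{and}\qquad\sum_{i\in I}\norm{h_{i}}_{L^{1}(\mu_{i})}\le\norm{\nu^{+}}+\norm{\nu^{-}}=\norm{\nu}.
\]
Put $f_{i}=A(h_{i}\mu_{i})$. Then $\norm{f_{i}}_{\Ls(\mu_{i})}\le\norm{h_{i}}_{L^{1}(\mu_{i})}$, and $f(x)=\sum_{i}f_{i}(x)$ for all $x$ by \eqref{eq:bounded}. Hence $f\in\mathcal{B}$ and $\norm{f}_{\mathcal{B}}\le\norm{\nu}$. Taking the infimum over $\nu$ gives $\norm{f}_{\mathcal{B}}\le\norm{f}_{\F}$.
\end{proof}

\begin{remark}
No topology on $\X$ or $\Omega$ was used. The same proof works for any set $\X$ and any measurable space $\Omega$, provided that each $\sigma(x,\cdot)$ is bounded and measurable.
\end{remark}

\section{Application}

\subsection{Families that decompose the integral RKBS}
To see that \eqref{eq:total} is also necessary, we use a function $\sigma$ for which a network determines its measure.

\begin{lemma}\label{lem:exp}
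Let $\X=[-1,1]^{D}$ and $\sigma(x,w)=e^{x\cdot w}$, and let $\{\mu_{i}\}_{i\in I}$ be any family in $P(\Omega)$. If $\nu\in\M$ and $A\nu\in\sum_{i\in I}\Ls(\mu_{i})$, then $\nu=\sum_{i\in J}h_{i}\mu_{i}$ for some countable $J\subset I$ and some $h_{i}\in L^{1}(\mu_{i})$ with summable norms.
\end{lemma}

\begin{proof}
If $A\lambda=0$, then differentiating at $x=0$ shows that $\lambda$ annihilates all polynomials. These are dense in $C(\Omega)$, so $\lambda=0$. Thus $A$ is injective.

Take a decomposition $f_{i}=A(h_{i}\mu_{i})$ of $A\nu$. By injectivity, $f_{i}$ determines $h_{i}\mu_{i}$, so $\norm{h_{i}}_{L^{1}(\mu_{i})}=\norm{f_{i}}_{\Ls(\mu_{i})}$. Hence $\sum_{i}h_{i}\mu_{i}$ converges absolutely and has only countably many non-zero terms. By \eqref{eq:bounded} its image under $A$ is $A\nu$, so it equals $\nu$.
\end{proof}

\begin{proposition}\label{prop:families}
For a family $\{\mu_{i}\}_{i\in I}$ in $P(\Omega)$, not necessarily pairwise singular, the following are equivalent:
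\begin{enumerate}
    \item The family satisfies \eqref{eq:total}.
    \item The identity \eqref{eq:main} holds for every $d$, every compact $\X\subset\mathbb{R}^{d}$ and every $\sigma\in C(\X\times\Omega)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The proof of Theorem \ref{thm:main} used no property of the family except \eqref{eq:total}, so (1) implies (2).

Assume (2), and let $\rho\in\M^{+}$ be singular to every $\mu_{i}$. By Lemma \ref{lem:exp}, $\rho=\sum_{i\in J}h_{i}\mu_{i}$ with $J$ countable. For each $i\in J$, choose a $\rho$-null Borel set $N_{i}$ with $\mu_{i}(N_{i})=1$, and let $N=\bigcup_{i\in J}N_{i}$. Then $\rho(N)=0$, and the series gives $\rho(\Omega\setminus N)=0$. Hence $\rho=0$.
\end{proof}

\subsection{The Lebesgue--Radon--Nikodym theorem revisited}
Let $\pi\in P(\Omega)$ and $\nu\in\M$. By Zorn's lemma, $\pi$ belongs to a maximal singular family. Theorem \ref{thm:main} and Lemma \ref{lem:exp} then give $\nu=h\pi+\nu_{s}$, where $h\in L^{1}(\pi)$ and $\nu_{s}$ is a countable sum of measures $h_{i}\mu_{i}$ with $\mu_{i}\perp\pi$. In particular, $\nu_{s}$ is concentrated on a $\pi$-null set.

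This is the existence statement of the Lebesgue--Radon--Nikodym theorem for finite Borel measures on $\Omega$. Every proof of Theorem \ref{thm:main} therefore either quotes a result of that strength or, as in Lemma \ref{lem:exhaustion}, proves one.

\section{Conclusion and Future Work}
We derived the decomposition of the integral RKBS from one exhaustion and the triangle inequality, and we identified \eqref{eq:total} as the exact condition under which a family works for every $\sigma$. For a fixed $\sigma$, the map $A$ may have a large kernel, and smaller families may then suffice. It would be of interest to describe those families for the activation functions used in practice.

\begin{thebibliography}{99}

\bibitem[Albiac and Kalton(2016)]{albiac2016}
F.~Albiac and N.~J. Kalton.
\emph{Topics in Banach Space Theory}, 2nd edition. Springer, 2016.

\bibitem[Aronszajn(1950)]{aronszajn1950}
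N.~Aronszajn.
Theory of reproducing kernels.
\emph{Trans. Amer. Math. Soc.}, 68:337--404, 1950.

\bibitem[Bach(2017)]{bach2017}
F.~Bach.
Breaking the curse of dimensionality with convex neural networks.
\emph{J. Mach. Learn. Res.}, 18(19):1--53, 2017.

\bibitem[Bartolucci et~al.(2023)]{bartolucci2023}
F.~Bartolucci, E.~De~Vito, L.~Rosasco, and S.~Vigogna.
Understanding neural networks with reproducing kernel Banach spaces.
\emph{Appl. Comput. Harmon. Anal.}, 62:194--236, 2023.

\bibitem[Cassese(2014)]{cassese2014}
G.~Cassese.
The theorem of Halmos and Savage under finite additivity.
arXiv:1401.7895, 2014.

\bibitem[Dales et~al.(2016)]{dales2016}
H.~G. Dales, F.~K. Dashiell, Jr., A.~T.-M. Lau, and D.~Strauss.
\emph{Banach Spaces of Continuous Functions as Dual Spaces}. Springer, 2016.

\bibitem[E et~al.(2022)]{e2022}
W.~E, C.~Ma, and L.~Wu.
The Barron space and the flow-induced function spaces for neural network models.
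\emph{Constr. Approx.}, 55:369--406, 2022.

\bibitem[Folland(1999)]{folland1999}
G.~B. Folland.
\emph{Real Analysis: Modern Techniques and Their Applications}, 2nd edition. Wiley, 1999.

\bibitem[Halmos and Savage(1949)]{halmos1949}
P.~R. Halmos and L.~J. Savage.
Application of the Radon--Nikodym theorem to the theory of sufficient statistics.
\emph{Ann. Math. Statist.}, 20:225--241, 1949.

\bibitem[Kakutani(1941)]{kakutani1941}
S.~Kakutani.
Concrete representation of abstract $(L)$-spaces and the mean ergodic theorem.
\emph{Ann. of Math.}, 42:523--537, 1941.

\bibitem[Shin and Kang(2024)]{shin2024}
S.~Shin and M.~Kang.
Decomposition of one-layer neural networks via the infinite sum of reproducing kernel Banach spaces.
arXiv:2409.18132, 2024.

\bibitem[Spek et~al.(2025)]{spek2025}
L.~Spek, T.~J. Heeringa, F.~Schwenninger, and C.~Brune.
Duality for neural networks through reproducing kernel Banach spaces.
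\emph{Appl. Comput. Harmon. Anal.}, 78:101765, 2025. Results are numbered as in arXiv:2211.05020, version of February 2023.

\bibitem[Zhang et~al.(2009)]{zhang2009}
H.~Zhang, Y.~Xu, and J.~Zhang.
Reproducing kernel Banach spaces for machine learning.
\emph{J. Mach. Learn. Res.}, 10:2741--2775, 2009.

\end{thebibliography}

\end{document}
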